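# Perceptron-Type Mistake Bounds without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri and Rostamizadeh bound the number of Perceptron mistakes by any convex Lipschitz loss of a linear predictor, plus a multiple of the square root of the trace of the data. We determine how far convexity can be relaxed when any deterministic algorithm is allowed. Three elementary conditions on the loss are necessary, and they are sufficient in a class containing all piecewise linear losses. In particular, a convex loss can be capped at any level above twice its value at zero. The ramp and sigmoid losses, in contrast, cost a factor of order exactly $\sqrt{\log(\text{trace})}$.

## 1 Introduction

The Perceptron algorithm (Rosenblatt, 1958) starts from $\mathbf w=\mathbf 0$, predicts $\operatorname{sgn}(\mathbf w\cdot\mathbf x_t)$ on the instance $\mathbf x_t\in\mathbb R^N$, and adds $y_t\mathbf x_t$ to $\mathbf w$ after each mistake. For any on-line algorithm run for $T$ rounds, let $I$ be the set of rounds with a mistake and $M_T=|I|$. A *loss* is a function $\phi\colon\mathbb R\to\mathbb R_+$, normalized so that $\phi(0)=1$. Write $\mathbf L_\phi(\mathbf u)=[\phi(y_t\,\mathbf u\cdot\mathbf x_t)]_{t\in I}$.

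Following the margin bounds of Novikoff (1962), Freund and Schapire (1999) and Cesa-Bianchi et al. (2004), Mohri and Rostamizadeh (2013, Theorem 2) proved that the Perceptron satisfies

$$M_T\le \inf_{\|\mathbf u\|\le1}\|\mathbf L_\phi(\mathbf u)\|_1+C\sqrt{\sum_{t\in I}\|\mathbf x_t\|^2}\tag{1}$$

with $C=\gamma$, for every convex $\gamma$-Lipschitz loss. A non-constant convex loss is unbounded, so a few outliers can make (1) vacuous. Bounded losses such as the ramp loss (Collobert et al., 2006) avoid this.

We ask for which losses (1) can hold at all, for some deterministic algorithm and some constant $C$ independent of the dimension. The answer has three parts. The loss must satisfy $\phi(s)+\phi(-s)\ge2$. The points of its graph where equality holds must be collinear. None of these points may be a concave corner.

For example, take the capped hinge loss $\min\{B,(1-s)_+\}$. As the trace $\tau=\sum_{t\in I}\|\mathbf x_t\|^2$ grows, the smallest valid second term in (1) has the following order.

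| Cap | Perceptron | Best deterministic algorithm |
|---|---|---|
| $1<B<2$ | $\tau$ | $\tau$ |
| $B=2$ (ramp loss) | $\tau$ | $\sqrt{\tau\log\tau}$ |
| $2<B<\infty$ | $\tau$ | $\sqrt\tau$ |

The closest earlier work concerns regret with non-convex losses. Ben-David et al. (2009) treat the zero-one loss. Rakhlin et al. (2015) treat Lipschitz losses through a sequential contraction inequality that loses a factor $\log^{3/2}T$. Block et al. (2021) remove that factor for classes whose fat-shattering dimension has exponent less than two, which excludes the Hilbert ball. These bounds depend on the horizon and a worst-case complexity, and do not decide when (1) holds. The role of the number 2 for deterministic prediction is familiar from Littlestone and Warmuth (1994).

## 2 Convex case

We begin with the losses that the Perceptron itself can handle. Throughout, $g=1-\phi$, so that

$$M_T-\|\mathbf L_\phi(\mathbf u)\|_1=\sum_{t\in I}g(y_t\,\mathbf u\cdot\mathbf x_t).$$

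The supremum of this quantity over $\|\mathbf u\|\le1$ is called the *excess*.

**Theorem 1.** *If $\phi(s)\ge1-\lambda s$ for some $\lambda$ and all $s$, the Perceptron satisfies (1) with $C=|\lambda|$. Otherwise its excess can grow linearly with the trace, even for $N=1$.*

*Proof.* In the first case the excess is at most $|\lambda|\,\|\sum_{t\in I}y_t\mathbf x_t\|$. As in Novikoff's argument, each update increases $\|\mathbf w\|^2$ by at most $\|\mathbf x_t\|^2$, which gives (1).

In the second case there are $a,b>0$ with $b\,g(a)+a\,g(-b)>0$. Present a misclassified example with $yx=a$ when $w\le0$, and one with $yx=-b$ when $w>0$. Since $w$ stays bounded, the two kinds occur in the ratio $b:a$ up to an additive constant. Taking $u=1$ gives a linear excess. ∎

Thus the Perceptron satisfies (1) only for losses that dominate a convex loss. Other algorithms can go further.

## 3 Non-convex case

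Split the loss into its even and odd parts by setting

$$\kappa(s)=\frac{\phi(s)+\phi(-s)}2-1,\qquad \psi(s)=\frac{\phi(-s)-\phi(s)}2,\qquad Z=\{s:\kappa(s)=0\}.$$

Then $g(ys)=y\psi(s)-\kappa(s)$ for $y=\pm1$. The set $Z$ is symmetric and contains $0$. Put $D(s)=\min\{1,\operatorname{dist}(s,Z)\}$. We call $z$ a *concave corner* if

$$\limsup_{a\downarrow0}\frac{\phi(z+a)+\phi(z-a)-2\phi(z)}a<0.$$

**Definition 1.** A loss is *attainable* if there is a constant $C$ such that, for every $N$, some deterministic on-line algorithm satisfies (1) on all sequences in $\mathbb R^N$.

**Definition 2.** A loss is *regular* if the following hold:

1. It is Lipschitz.
2. Finitely many points cut $\mathbb R$ into open intervals on each of which $\phi'$ exists and is Lipschitz.
3. $|\kappa|\ge cD^2$ for some $c>0$.

Every continuous loss with finitely many linear pieces is regular, and so is the sigmoid loss $2/(1+e^s)$.

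**Theorem 2.** *Every attainable loss satisfies the following conditions:*

*(a) $\kappa\ge0$.*

*(b) There is $\lambda\in\mathbb R$ such that $\phi(s)=1-\lambda s$ for all $s\in Z$.*

*(c) $Z$ contains no concave corner.*

*Conversely, every regular loss satisfying (a), (b) and (c) is attainable.*

To measure the failure of (1), consider the least worst-case excess of a deterministic algorithm over sequences in $\mathbb R^N$ with $\sum_{t\in I}\|\mathbf x_t\|^2\le\tau$. Let $V(\tau)$ be its supremum over $N$. The algorithm may know $\tau$. An attainable loss has $V(\tau)\le C\sqrt\tau$.

**Theorem 3.** *If $\phi$ is regular and satisfies (a), then $V(\tau)=O(\sqrt{\tau\log\tau})$ as $\tau\to\infty$. If $Z$ contains a concave corner, or an interval on which $\phi$ is continuous and not affine, then $V(\tau)=\Omega(\sqrt{\tau\log\tau})$.*

Section 3.1 proves the negative halves of both theorems, and Section 3.2 the positive halves.

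### 3.1 Lower bounds

The adversary always gives the label opposite to the prediction. Every round is then a mistake, but the adversary has no control over the labels.

If $\kappa(s)<0$, present the scalar $x=s$ a total of $M$ times. Averaging over $u=\pm1$ shows that the excess is at least $M|\kappa(s)|$. Hence (a) is necessary.

The other lower bounds spend the norm of $\mathbf u$ many times over. There are $J$ stages. Each stage earns its gain by tying parts of $\mathbf u$ together, and leaves their common value free for the next stage.

Fix a group $G$, either $\mathbb Z_K$ or $\mathbb R/2\pi\mathbb Z$. In the first case let $\mathbf e(\sigma)$ be the $\sigma$-th basis vector of $\mathbb R^K$. In the second let $K=2$ and $\mathbf e(\sigma)=(\cos\sigma,\sin\sigma)$. In both cases $\mathbf e(\sigma+\eta)=O_\eta\mathbf e(\sigma)$ for an orthogonal matrix $O_\eta$.

A *stage* is a game about unknown *registers* $\sigma_1,\dots,\sigma_d\in G$, split in advance into blocks of equal size, and an unknown $\mathbf v\in\mathbb R^d$.

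- The adversary repeatedly issues a *query* $s=\sum_i\mathbf a_i\cdot\mathbf e(\sigma_i)+\mathbf c\cdot\mathbf v$ that involves the registers of only one block. It pays the *cost* $2d\sum_i\|\mathbf a_i\|^2+2J\|\mathbf c\|^2$ and receives an arbitrary sign $y$.
- After finitely many queries, it fixes $\mathbf v$ with $\|\mathbf v\|\le1$ and shifts $\eta_1,\dots,\eta_d\in G$.
- Its *gain* is the sum of $\mathbb E\,g(ys)$ over the queries, where $\sigma_i=\sigma+\eta_i$ and $\sigma$ is uniform on $G$.

**Lemma 1.** *Suppose that, for each $j=1,\dots,J$, the adversary can guarantee total cost at most $\tau_0$ and gain at least $\Gamma$ in a stage with $d_j$ registers and $d_{j+1}$ blocks. Then $V(J\tau_0)\ge J\Gamma$.*

*Proof.* Work in $\mathbb R^{Kd_1}\oplus\mathbb R^{d_1}\oplus\dots\oplus\mathbb R^{d_J}$. Represent the registers of stage $j$ by linear isometries $U_{j,i}\colon\mathbb R^K\to\mathbb R^{Kd_1}$ with mutually orthogonal ranges. For $j=1$ use coordinate embeddings. Once stage $j$ is over, set

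$$U_{j+1,k}=\sqrt{d_{j+1}/d_j}\sum_{i\in\text{block }k}U_{j,i}\,O_{\eta_{j,i}}.$$

These are again isometries with orthogonal ranges.

Present a query of stage $j$ as the instance with component $\sqrt{2d_j}\sum_iU_{j,i}\mathbf a_i$ in $\mathbb R^{Kd_1}$, component $\sqrt{2J}\,\mathbf c$ in $\mathbb R^{d_j}$, and no other component. Its squared norm is its cost.

After the last stage, draw $\sigma_{J+1,k}$ uniformly for each $k$. Going backwards, put $\sigma_{j,i}=\sigma_{j+1,k}+\eta_{j,i}$ for $i$ in block $k$. Every register is then uniform, and the unit vector

$$\mathbf z=d_j^{-1/2}\sum_iU_{j,i}\,\mathbf e(\sigma_{j,i})$$

does not depend on $j$. The vector $\mathbf u=(\mathbf z/\sqrt2,\ \mathbf v_1/\sqrt{2J},\dots,\mathbf v_J/\sqrt{2J})$ has norm at most one. Its inner product with each instance is the value of the corresponding query. Hence $\mathbb E\sum_tg(y_t\,\mathbf u\cdot\mathbf x_t)\ge J\Gamma$, and some $\mathbf u$ achieves at least this value. ∎

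**Lemma 2.** *If $Z$ contains a concave corner $z$, then $V(\tau)=\Omega(\sqrt{\tau\log\tau})$.*

*Proof.* There is $\delta>0$ with $\frac12(g(z+a)+g(z-a))\ge g(z)+\delta a$ for all small $a>0$. Take $G=\mathbb Z_2$ and blocks of size two. For each block $\{i,i'\}$ issue the single query

$$s=zv_1+\tfrac a2\big((-1)^{\sigma_i}+(-1)^{\sigma_{i'}}\big).$$

The total cost is $d^2a^2+Jdz^2$.

Take $\mathbf v=(\beta,0,\dots,0)$ with $\beta=\pm1$. If a block received $y=\beta$, give its registers equal shifts, which gains at least $g(z)+\delta a$. Otherwise give them different shifts, which gains $g(-z)=-g(z)$. The gains for the two choices of $\beta$ add up to at least $\delta ad/2$. One choice therefore gains at least $\delta ad/4$.

Let $S=8^J$, $d_j=2^{5J-j}$ and $a_j=S/d_j\le2^{-J}$. Since $Jd_j\le S^2$, Lemma 1 gives

$$V\big((1+z^2)JS^2\big)\ge\delta JS/4$$

for all large $J$. As $V$ is non-decreasing, the claim follows. ∎

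**Lemma 3.** *If $\phi$ is continuous and not affine on an interval contained in $Z$, then $V(\tau)=\Omega(\sqrt{\tau\log\tau})$.*

*Proof.* Let $G$ be the circle and let $\sigma$ be uniform on it. There is an interval $[z-a,z+a]\subseteq Z$ with $\mathbb E\,\psi(z+a\cos\sigma)\ne\psi(z)$. To find one, subtract from $\psi$ its chord over a closed interval on which it is not affine. Take for $z$ the leftmost point where a non-zero maximum or minimum is attained, and take $a$ small.

The continuous function

$$h(\eta)=\mathbb E\,\psi\big(z+\tfrac a2(\cos\sigma+\cos(\sigma+\eta))\big)$$

satisfies $h(0)\ne h(\pi)$. It therefore has a Fourier coefficient $\hat h(k)\ne0$ with $k\ne0$.

Use blocks of size two, and issue $n$ queries for each block:

$$s_t=zv_1+\tfrac a2\big(\cos\sigma_i+\cos(\sigma_{i'}-\alpha_t)\big).$$

As in the balancing game of Spencer (1977), choose $\alpha_t$ so that $e^{-\mathrm ik\alpha_t}$ is perpendicular to $\sum_{t'<t}y_{t'}e^{-\mathrm ik\alpha_{t'}}$. The final sum then has modulus $\sqrt n$.

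With $\mathbf v=(\beta,0,\dots,0)$, $\beta=\pm1$, and shifts $(0,\eta)$, all values $s_t$ lie in $Z$. Since $\psi$ is odd, the block gains $\beta H(\eta)$, where $H(\eta)=\sum_ty_th(\eta-\alpha_t)$. Moreover,

$$\max H+\max(-H)\ge2|\hat H(k)|=2|\hat h(k)|\sqrt n.$$

Choose the best $\eta$ in each block and the better $\beta$ for the whole stage. The gain is at least $|\hat h(k)|\,d\sqrt n/2$, and the cost is $\frac{dn}2(da^2+2Jz^2)$.

Let $S=4^J$, $d_j=2^{2J-j}\ge J$ and $n_j=4^j$, so that $d_j\sqrt{n_j}=S$. Lemma 1 gives $V\big((a^2+z^2)JS^2\big)\ge|\hat h(k)|JS/2$. ∎

Condition (b) needs a different construction, because $Z$ may be finite and all query values must then come from a finite set. We use the chip game of Anderson et al. (1989), which also underlies the carpool lower bound of Ajtai et al. (1998).

**Lemma 4.** *If (b) fails, then $V(\tau)/\sqrt\tau$ is unbounded.*

*Proof.* There are positive $z_1,z_2\in Z$ with $\psi(z_1)/z_1>\psi(z_2)/z_2$. Put

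$$\ell=z_1+z_2,\qquad\alpha=z_1/\ell,\qquad\delta=(1-\alpha)\psi(z_1)-\alpha\psi(z_2)>0.$$

Take $G=\mathbb Z_K$, $J=K^3$, $q=\lfloor\alpha K\rfloor$ and $\zeta=\ell(\alpha-q/K)\in[0,\ell/K]$. Let $F(\sigma)$ be $\ell$ times the fractional part of $q\sigma/K$. Then

$$\xi(\sigma):=F(\sigma+1)-F(\sigma)+\zeta\in\{z_1,-z_2\}.$$

The increments of $F$ sum to zero over $G$, so the value $-z_2$ has frequency $q/K$. Hence $\mathbb E\,\psi(\xi(\sigma))\ge\delta/2$ for large $K$.

*The game in one block.* Use blocks of even size $b$. Give each register a chip at an integer position $p_i$, initially $0$. While two chips $i,i'$ of a block share a position, issue the query

$$s=F(\sigma_i)-F(\sigma_{i'})+\zeta\sqrt d\,(v_i-v_{i'}).$$

Its cost is at most $4dK\ell^2+4Jd\zeta^2\le8dK\ell^2$. On receiving $y$, add $y$ to $p_i$ and subtract it from $p_{i'}$.

Within a block, the positions always sum to zero, and consecutive occupied positions stay at most two apart. Thus $|p_i|\le2b$. Each move increases $\sum_ip_i^2$ by two, so the block finishes within $2b^3$ moves. Its positions are then distinct, which gives

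$$\sum_i(p_i)_+=\tfrac12\sum_i|p_i|\ge b^2/8.$$

Choose $\eta_i=1$ if $p_i>0$ and $\eta_i=0$ otherwise, and set $v_i=\eta_i/\sqrt d$. Each query now has value $(\eta_i-\eta_{i'})\xi(\sigma)\in Z$, so $g(ys)=y(\eta_i-\eta_{i'})\psi(\xi(\sigma))$. The block gains

$$\mathbb E\,\psi(\xi(\sigma))\sum_i\eta_ip_i\ge\delta b^2/16.$$

*Combining the stages.* A stage has $d/b$ blocks, so it gains at least $\delta db/16$ and costs at most $16K\ell^2(db)^2$. Take $b_j=2^{2^j}$, $S=b_{J+1}$ and $d_j=S/b_j$. Then $d_{j+1}=d_j/b_j$ and $d_jb_j=S$. For $\tau=16JK\ell^2S^2$, Lemma 1 gives

$$\frac{V(\tau)}{\sqrt\tau}\ge\frac{\delta}{64\ell}\sqrt{\frac JK}=\frac{\delta K}{64\ell},$$

and $K$ can be arbitrarily large. ∎

This proves the necessity of (a), (b) and (c), and the lower bound of Theorem 3.

### 3.2 Upper bounds

In this section $C$ and $c$ denote positive constants that depend only on $\phi$ and may change from line to line.

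We first pass to random labels, by the relaxation method of Rakhlin et al. (2012). Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A sequence $(\mathbf x_t)$ is *predictable* if $\mathbf x_t$ is a function of $\epsilon_{<t}$. Define

$$R(\tau)=\sup\ \mathbb E\sum_{t=1}^ng(\epsilon_t\,\mathbf u\cdot\mathbf x_t).$$

The supremum is over $N$, $n$, predictable sequences with $\sum_t\|\mathbf x_t\|^2\le\tau$ on every path, and functions $\mathbf u=\mathbf u(\epsilon_1,\dots,\epsilon_n)$ with values in the unit ball.

**Lemma 5.** *We have $V(\tau)\le R(\tau)$. If $R(\tau)\le C\sqrt\tau$ for all $\tau>0$, then $\phi$ is attainable.*

*Proof.* Let $H$ be the list of vectors $y_t\mathbf x_t$ from past mistakes. Put

$$\Phi(H)=\sup\ \mathbb E\sup_{\|\mathbf u\|\le1}\Big[\sum_{\mathbf z\in H}g(\mathbf u\cdot\mathbf z)+\sum_tg(\epsilon_t\,\mathbf u\cdot\mathbf x_t)\Big],$$

where the outer supremum is over finite predictable continuations that keep the total trace at most $\tau$. Then $\Phi(\emptyset)\le R(\tau)$, and $\Phi(H)$ is at least the current excess.

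Suppose $\mathbf x$ fits in the remaining budget. Continuations of $(H,\mathbf x)$ and of $(H,-\mathbf x)$, padded with zero vectors, combine into a continuation of $H$. Hence $\Phi(H,\mathbf x)+\Phi(H,-\mathbf x)\le2\Phi(H)$. Choose $y$ with $\Phi(H,y\mathbf x)\le\Phi(H)$ and predict $-y$. Then $\Phi$ never increases, which proves the first claim.

For the second claim, keep a copy of this algorithm with budget $4^k$ for each $k\in\mathbb Z$. Send $\mathbf x_t$ to copy $k$ when $\|\mathbf x_t\|^2$ plus the trace of all past mistakes lies in $(4^{k-1},4^k]$. Zero instances do not affect the excess. No copy exceeds its budget. If the final trace is $\tau$, the excess is at most $\sum_{k:\,4^{k-1}<\tau}C2^k\le4C\sqrt\tau$. ∎

From now on, fix $n$ and the random vector $\mathbf u$. For random sequences write

$$\langle a,b\rangle=\mathbb E\sum_ta_tb_t,\qquad\|a\|_*^2=\mathbb E\sum_t\|a_t\|^2.$$

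We reveal information about $\mathbf u$ at several resolutions, in the spirit of the chaining of mutual information of Asadi et al. (2018). Fix $\theta_0>0$ and put $\theta_l=4^{-l}\theta_0$. Given $\sigma$-fields $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$, let $E^la$ denote the sequence $\mathbb E[a_t\mid\mathcal G_l,\epsilon_{<t}]$, and put $f^l=E^l\epsilon$.

**Lemma 6.** *On an extended probability space, the $\mathcal G_l$ can be chosen so that the following hold for every predictable $\mathbf x$, with $s_t=\mathbf u\cdot\mathbf x_t$.*

*(i) There is a $\mathcal G_l$-measurable vector $\mathbf Y_l$ such that $\mathbf Y_l-\mathbf u$ has law $\mathcal N(\mathbf 0,\mathrm{Id}/\theta_l)$ and is independent of $\epsilon$.*

*(ii) $\|f^l\|_*^2\le C\theta_l$. Consequently, for $l\ge1$ and any square-integrable sequence $a$,*

$$|\langle f^{l-1}-f^l,a\rangle|\le C\sqrt{\theta_l}\,\|a-E^la\|_*.\tag2$$

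*(iii) $\sum_l\theta_l\|s-E^ls\|_*^2\le C\|\mathbf x\|_*^2$.*

*(iv) There are predictable sequences $\tilde{\mathbf x}^l$ with $\|\tilde{\mathbf x}^l_t\|\le\|\mathbf x_t\|$ and*

$$\sum_l\big(\langle f^0-f^l,s\rangle-\langle f^0,\mathbf u\cdot\tilde{\mathbf x}^l\rangle\big)^2\le C\|\mathbf x\|_*^2.$$

*Proof.* *Projections.* We use the construction of Cuculescu (1971). Let $\Sigma_t=\mathbb E[\mathbf u\mathbf u^\top\mid\epsilon_{<t}]$. Given $\theta>0$, put $Q_0=0$ and $Q_t=Q_{t-1}+\Pi_t$. Here $\Pi_t$ is the spectral projection of $(\mathrm{Id}-Q_{t-1})\Sigma_t(\mathrm{Id}-Q_{t-1})$ for the eigenvalues larger than $1/\theta$. The $\Pi_t$ are predictable and mutually orthogonal, so

$$\mathbb E\operatorname{rank}Q_n\le\theta\,\mathbb E\sum_t\operatorname{Tr}(\Pi_t\Sigma_t)=\theta\,\mathbb E\sum_t\|\Pi_t\mathbf u\|^2\le\theta.$$

Also $\mathbf z^\top\Sigma_t\mathbf z\le\|\mathbf z\|^2/\theta$ whenever $Q_t\mathbf z=\mathbf 0$, and $Q_t=0$ if $\theta\le1$.

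Let $P^i_t$ be the projection onto the sum of the ranges of the $Q_t$ obtained for $\theta_i,\theta_{i+1},\dots$, and let $P_t^{-1}=\mathrm{Id}$. These projections are predictable, increase with $t$ and decrease with $i$. For $i\ge0$ we have $\mathbb E\operatorname{rank}P_n^i\le2\theta_i$, and $P^i_t=0$ once $\theta_i\le1$.

For $i\ge0$ put

$$\mathbf x_t^{(i)}=(P_t^{i-1}-P_t^i)\mathbf x_t,\qquad s^{(i)}=\mathbf u\cdot\mathbf x^{(i)},\qquad r_i=\|\mathbf x^{(i)}\|_*.$$

Then $s=\sum_is^{(i)}$ and $\sum_ir_i^2=\|\mathbf x\|_*^2$. Since $P^i_t\mathbf x_t^{(i)}=\mathbf 0$, we have $\|s^{(i)}\|_*\le r_i/\sqrt{\theta_i}$, that is,

$$\sqrt{\theta_l}\,\|s^{(i)}\|_*\le2^{i-l}r_i.\tag3$$

*Side information.* Define the $\mathbf Y_l$ as in (i), with independent noises.

For $i\ge l$ with $\theta_i>1$, list an orthonormal basis of the range of $P^i_n$ in order of appearance. Thus, for each $t$, an initial segment of the list spans the range of $P^i_t$ and is a function of $\epsilon_{<t}$. Round each coordinate of $\mathbf u$ in this basis, independently and without bias, to a neighboring multiple of

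$$4^{l-i}/\sqrt{\theta_i}=2^{l-i}/\sqrt{\theta_l}.$$

Let $W_{l,i}$ be the resulting list of integers. Let $\mathcal G_l$ be generated by all $\mathbf Y_{l'}$ and $W_{l',i}$ with $l'\ge l$.

*Proof of (ii).* In a prefix code for lists of integers, a coordinate $w$ needs at most

$$C\log\big(3+4^{i-l}\sqrt{\theta_i}\,|w|\big)\le C(1+i-l+\theta_iw^2)$$

bits. The list has expected length at most $2\theta_i$, and $\sum w^2\le1$. So $W_{l,i}$ has entropy at most $C(1+i-l)\theta_i$, and all the lists in $\mathcal G_l$ together have entropy at most $C\theta_l$.

Given $\epsilon$, the law of $\mathbf Y_{l'}$ has relative entropy at most $\theta_{l'}/2$ with respect to $\mathcal N(\mathbf 0,\mathrm{Id}/\theta_{l'})$. Hence the mutual information between $\epsilon$ and $\mathcal G_l$ is at most $C\theta_l$. By the chain rule and Pinsker's inequality, it is at least $\frac12\|f^l\|_*^2$. Inequality (2) follows from $E^l(f^{l-1}-f^l)=0$ and the Cauchy–Schwarz inequality.

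*Proof of (iii).* For $i>l$, the vector $\mathbf x_t^{(i)}$ lies in the range of $P_t^{i-1}$. Estimating $s_t^{(i)}$ from $W_{l,i-1}$ and $\epsilon_{<t}$ gives

$$\sqrt{\theta_l}\,\|s^{(i)}-E^ls^{(i)}\|_*\le2\cdot2^{l-i}r_i.\tag4$$

Put $e_l=\sum_i2^{-|i-l|}r_i$. Young's convolution inequality gives $\sum_le_l^2\le9\|\mathbf x\|_*^2$. Using (3) for $i\le l$ and (4) for $i>l$, we get $\sqrt{\theta_l}\,\|s-E^ls\|_*\le2e_l$.

*Proof of (iv).* Take $\tilde{\mathbf x}_t^l=(\mathrm{Id}-P_t^l)\mathbf x_t$. The difference in (iv) equals

$$-\sum_{i\le l}\langle f^l,s^{(i)}\rangle+\sum_{i>l}\sum_{k=1}^l\langle f^{k-1}-f^k,s^{(i)}\rangle.$$

Apply (ii) and (3) to the first sum, and (2) and (4) to the second. The absolute value is at most $Ce_l$. ∎

In the rest of this section, $\mathbf x$ is predictable, $\sum_t\|\mathbf x_t\|^2\le\tau=S^2$ on every path, and $s_t=\mathbf u\cdot\mathbf x_t$. Call a function *smooth* if its derivative is bounded and Lipschitz.

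**Lemma 7.** *We have $|\langle f^0,s\rangle|\le2S$. For every smooth $\Psi$,*

$$|\langle\epsilon-f^0,\Psi(s)\rangle|\le C_\Psi\,(S+S^2/\theta_0).$$

*Proof.* Let $\boldsymbol\Delta_t$ be the increments of the martingale $\mathbb E[\mathbf u\mid\mathcal G_0,\epsilon_{\le t}]$, so that $\|\boldsymbol\Delta\|_*\le1$. Given $(\mathcal G_0,\epsilon_{<t})$, the variable $\epsilon_t-f_t^0$ has mean zero and variance at most one. For vectors $\mathbf a_t$ measurable with respect to $(\mathcal G_0,\epsilon_{<t})$, it follows that

$$|\langle\epsilon-f^0,\mathbf u\cdot\mathbf a\rangle|=|\langle\epsilon-f^0,\boldsymbol\Delta\cdot\mathbf a\rangle|\le\|\mathbf a\|_*.\tag5$$

Since also $|\langle\epsilon,s\rangle|\le\mathbb E\|\sum_t\epsilon_t\mathbf x_t\|\le S$, the first claim follows.

For the second, expand around $\hat s_t=\mathbf Y_0\cdot\mathbf x_t$:

$$\Psi(s_t)=\big[\Psi(\hat s_t)-\Psi'(\hat s_t)\hat s_t\big]+\mathbf u\cdot\Psi'(\hat s_t)\mathbf x_t+O\big((s_t-\hat s_t)^2\big).$$

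The bracket contributes zero, the middle term is bounded by (5), and $\|s-\hat s\|_*^2\le S^2/\theta_0$. ∎

For $b>0$, fix a bounded, smooth, odd function $\chi_b$ with $0\le\chi_b'\le1$ and $\chi_b(s)=s$ on $[-b,b]$. The next lemma is the main estimate. It says that clipping a linear function is harmless if we pay for the rounds in which clipping occurs.

**Lemma 8.** *Let $\theta_0=S$ and $\nu=\mathbb E\,\#\{t:|s_t|>b\}$. Then*

$$|\langle f^0,\chi_b(s)\rangle|\le C_b\big(S+\nu^{1/4}S^{3/4}\big).$$

*Proof.* Constants here may depend on $b$. At most $S$ rounds have $\|\mathbf x_t\|^2>S$, and they contribute at most $CS$.

For $m\ge1$, let $\mathbf x_t^m=\mathbf x_t$ if $\theta_m<\|\mathbf x_t\|^2\le\theta_{m-1}$, and $\mathbf x^m_t=\mathbf 0$ otherwise. This sequence is predictable and has at most $4^mS$ non-zero terms. Put $s^m=\mathbf u\cdot\mathbf x^m$.

Apply Lemma 6(iv) to $\mathbf x^m$ and average over $m^4$ consecutive levels. This gives a level $l=l(m)\in[2m,\,2m+m^4)$ and a predictable sequence $\mathbf z^m$, with $\|\mathbf z_t^m\|\le\|\mathbf x_t^m\|$, such that

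$$\big|\langle f^0-f^l,s^m\rangle-\langle f^0,\mathbf u\cdot\mathbf z^m\rangle\big|\le CS/m^2.\tag6$$

The function $\omega(s)=s-\chi_b(s)$ is 1-Lipschitz and vanishes on $[-b,b]$. We have

$$\langle f^0,\chi_b(s^m)\rangle=\langle f^l,\chi_b(s^m)\rangle+\langle f^0-f^l,s^m\rangle-\sum_{k=1}^l\langle f^{k-1}-f^k,\omega(s^m)\rangle.$$

We bound the sum over $m$ of each of these three terms.

*First term.* By Lemma 6(ii), its absolute value is at most $C\sqrt{\theta_l\,4^mS}\le C2^{-m}S$. The sum is at most $CS$.

*Second term.* The sequences $\mathbf z^m$ have disjoint supports, so $\sum_m\mathbf z^m$ is predictable with trace at most $S^2$. By (6) and Lemma 7, the sum is at most $CS$ in absolute value.

*Third term.* Fix $k$ and $t$. Let $X=s_t^m$, and let $X'$ be a conditionally independent copy of $X$ given $(\mathcal G_k,\epsilon_{<t})$. The expected conditional variance of $\omega(X)$ is

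$$\tfrac12\,\mathbb E\big(\omega(X)-\omega(X')\big)^2\le\mathbb E\big[(X-X')^2\,\mathbf 1_{|X|>b}\big].$$

Comparing both $X$ and $X'$ with $\mathbf Y_k\cdot\mathbf x_t^m$ gives $\mathbb E(X-X')^4\le48\,\mathbb E\|\mathbf x_t^m\|^4/\theta_k^2$. Moreover, $\sum_t\|\mathbf x_t^m\|^4\le4^{1-m}S^3$. Summing over $t$ and applying the Cauchy–Schwarz inequality yields

$$\theta_k\,\|\omega(s^m)-E^k\omega(s^m)\|_*^2\le C\big(\nu\,4^{-m}S^3\big)^{1/2}.$$

By (2), the third term has absolute value at most $C(2m+m^4)\,2^{-m/2}\nu^{1/4}S^{3/4}$. This is summable over $m$. ∎

It remains to replace the loss by a smooth one. This is where condition (c) is used.

**Lemma 9.** *If $\phi$ is regular and satisfies (a) and (c), there are $c>0$ and a bounded smooth function $\Psi$, equal to $\psi$ on $Z$, such that*

$$g(ys)\le y\Psi(s)-cD(s)^2\qquad(s\in\mathbb R,\ y=\pm1).$$

*Proof.* Let $p(h)=h(1-h/\delta)^2$ on $[0,\delta]$ and $p=0$ elsewhere. At each of the finitely many points $z$ where $\psi'$ jumps, add to $\psi$ the correction

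$$c_+\,p(s-z)+c_-\,p(z-s),$$

where $c_++c_-$ is minus the jump. The result $\tilde\psi$ is smooth. We claim that, for suitable $c_\pm$, small $\delta$ and some $c\in(0,1]$,

$$|\tilde\psi-\psi|\le\kappa-cD^2.\tag7$$

Where the corrections vanish, this follows from regularity. If $z\notin Z$, the correction is at most $\kappa/2$ in absolute value for small $\delta$, which again suffices.

Now let $z\in Z$, and put $\kappa_\pm=|\kappa'(z\pm)|$. By (a), the jump of $\kappa'$ at $z$ is $\kappa_++\kappa_-$. By (c), neither $\phi(s)=1+\kappa(s)-\psi(s)$ nor $\phi(-s)=1+\kappa(s)+\psi(s)$ has a concave corner at $z$. So the jump of $\psi'$ has absolute value at most $\kappa_++\kappa_-$, and we may take $|c_\pm|\le\kappa_\pm$.

If $\kappa_+=0$, there is no correction to the right of $z$. Otherwise, for $0\le h\le\delta$ and $\delta$ small,

$$\kappa(z+h)-|c_+|\,p(h)\ge\kappa_+h-Ch^2-\kappa_+(h-h^2/\delta)\ge h^2\ge D(z+h)^2.$$

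The left side of $z$ is treated in the same way. This proves (7).

It follows that $g(ys)\le\min\{1,\ y\tilde\psi(s)-cD(s)^2\}$. Put $\Psi=\chi_2\circ\tilde\psi$. If $y\tilde\psi\le2$, then $y\Psi\ge y\tilde\psi$. Otherwise $y\Psi-cD^2\ge1$. In both cases the stated inequality holds. On $Z$ we have $\tilde\psi=\psi$ by (7), and $|\psi|\le1$ because $\phi\ge0$. Hence $\Psi=\psi$ there. ∎

*Proof of sufficiency in Theorem 2.* Take $\theta_0=S$, and take $\Psi$ from Lemma 9. By (b), $\psi(s)=\lambda s$ on $Z$. If $\lambda=0$, set $b=1$. Otherwise $Z\subseteq[-1/|\lambda|,1/|\lambda|]$, and we set $b=1+1/|\lambda|$. In that case $D(s)=1$ for $|s|>b$, so $\nu\le\|D(s)\|_*^2$.

The function $h=\Psi-\lambda\chi_b$ is bounded, Lipschitz and zero on $Z$. Hence $|h|\le CD$. Write $\mu=\|D(s)\|_*^2$. Lemmas 7, 6(ii) and 8, applied to the three terms in that order, give

$$\begin{aligned}\mathbb E\sum_tg(\epsilon_ts_t)&\le\langle\epsilon-f^0,\Psi(s)\rangle+\langle f^0,h(s)\rangle+\lambda\langle f^0,\chi_b(s)\rangle-c\mu\\&\le C\big(S+\mu^{1/2}S^{1/2}+\mu^{1/4}S^{3/4}\big)-c\mu.\end{aligned}$$

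The supremum of the last expression over $\mu\ge0$ is a constant times $S$. Thus $R(\tau)\le C\sqrt\tau$ for every $\tau>0$, and Lemma 5 applies. ∎

*Proof of the upper bound in Theorem 3.* By (a) and Lemma 5, it suffices to bound $\langle\epsilon,\psi(s)\rangle$. Let $\tau\ge4$, $\theta_0=\tau$ and $L=\lceil\log_4\tau\rceil$. Then

$$\langle\epsilon,\psi(s)\rangle=\langle\epsilon-f^0,\psi(s)\rangle+\sum_{l=1}^L\langle f^{l-1}-f^l,\psi(s)\rangle+\langle f^L,\psi(s)\rangle.$$

The last term is at most $CS$, since $\theta_L\le1$ and $|\psi(s_t)|\le C\|\mathbf x_t\|$.

For the middle sum, the Lipschitz property gives

$$\|\psi(s)-E^l\psi(s)\|_*\le\|\psi(s)-\psi(E^ls)\|_*\le C\|s-E^ls\|_*.$$

By (2), Lemma 6(iii) and the Cauchy–Schwarz inequality, that sum is at most $CS\sqrt L$.

For the first term, note that $\psi'$ has no jump at zero, because $\psi$ is odd. So $\psi$ agrees with a smooth function on some interval $[-r,r]$. By Lemma 7, the rounds with $\|\mathbf x_t\|\le r$ contribute at most $CS$. In the other rounds we may subtract $\psi(\mathbf Y_0\cdot\mathbf x_t)$ from $\psi(s_t)$ without changing the expectation. They contribute at most

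$$C\,\mathbb E\sum_{\|\mathbf x_t\|>r}\frac{\|\mathbf x_t\|}{\sqrt{\theta_0}}\le\frac{C\tau}{r\sqrt\tau}=O(S).\qquad∎$$

### 3.3 Discussion

The characterization lets us cap every loss covered by the bound of Mohri and Rostamizadeh, regular or not.

**Corollary 1.** *For each $B>2$ there is a constant $C_B$ with the following property. For every convex $\gamma$-Lipschitz loss $\phi$, some deterministic algorithm satisfies*

$$M_T\le\inf_{\|\mathbf u\|\le1}\sum_{t\in I}\min\{B,\phi(y_t\,\mathbf u\cdot\mathbf x_t)\}+C_B\,\gamma\sqrt{\sum_{t\in I}\|\mathbf x_t\|^2}.\tag8$$

*No such constant exists for $B\le2$, even for the hinge loss.*

*Proof.* For $B>2$, the loss $\min\{B,(1-s)_+\}$ is regular, with $\kappa\ge0$ and $Z=[-1,1]$. It is affine on $Z$, and its only concave corner is $1-B\notin Z$. By Theorem 2 it is attainable.

A convex $\gamma$-Lipschitz loss satisfies $\phi(s)\ge(1-\lambda s)_+$ for some $|\lambda|\le\gamma$. Running the algorithm on the instances $\lambda\mathbf x_t$ gives (8).

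For $B=2$, the capped hinge loss has $Z=\mathbb R$ and a concave corner, so it is not attainable. Lowering $B$ only makes (8) stronger. ∎

This and Theorems 1 and 3 give the table in the introduction, together with the proof that (a) is necessary and two elementary bounds. First, for $B>1$ we have $g(s)\le s+Cs^2$, so the Perceptron's excess is $O(\tau)$. Second, $n\ge\sqrt\tau$ orthogonal instances of norm $\sqrt{\tau/n}$ force excess $\sqrt\tau$ on any algorithm.

Smoothness does not decide attainability. The sigmoid loss is analytic, yet it has $Z=\mathbb R$, so $V(\tau)=\Theta(\sqrt{\tau\log\tau})$ by Theorem 3. The adversary of Lemma 3 uses instances of many different norms, and so exploits the same bend of the loss in every stage. On the other hand, if $\phi$ is regular and satisfies (a), then $\phi(s)+\delta\min\{1,s^2\}$ is attainable for every $\delta>0$, because its set $Z$ is $\{0\}$.

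The results have three limits. The algorithms of Section 3.2 are not claimed to be efficient. Sufficiency is proved only for regular losses. Finally, when (b) fails but the lower bound of Theorem 3 does not apply, we show that $V(\tau)/\sqrt\tau$ is unbounded without determining its order.

## 4 Generalization Bounds

Suppose the $T$ examples are i.i.d. Cesa-Bianchi et al. (2004) select a hypothesis $\hat h$ from those generated by an on-line algorithm, by minimizing a penalized empirical risk. They show that, with probability at least $1-\delta$, its error is at most $M_T/T+6\sqrt{\log(2(T+1)/\delta)/T}$. Substituting (8) gives the following.

**Corollary 2.** *For the algorithm of Corollary 1, with probability at least $1-\delta$,*

$$\Pr[\hat h(\mathbf x)\ne y]\le\inf_{\|\mathbf u\|\le1}\frac1T\sum_{t\in I}\min\{B,\phi(y_t\,\mathbf u\cdot\mathbf x_t)\}+\frac{C_B\gamma}T\sqrt{\sum_{t\in I}\|\mathbf x_t\|^2}+6\sqrt{\frac1T\log\frac{2(T+1)}\delta}.$$

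Conditions (b) and (c) are specific to on-line learning. On a fixed sample, the contraction principle (Ledoux and Talagrand, 1991) bounds the unnormalized Rademacher complexity of every Lipschitz loss by a multiple of the square root of the trace.

## 5 Kernel algorithms

In Lemma 5 we may let the continuations range over all Euclidean spaces containing the past instances. The proof is unchanged, and $\Phi(H)$ then depends only on the Gram matrix of $H$. The upper bounds therefore hold for every positive definite kernel, with $\sum_{t\in I}\|\mathbf x_t\|^2$ replaced by $\operatorname{Tr}[\mathbf K]$, where $\mathbf K$ is the kernel matrix of the mistakes. The lower bounds use the linear kernel. Theorem 2 thus identifies exactly the regular losses that admit a mistake bound with second term $O(\sqrt{\operatorname{Tr}[\mathbf K]})$ uniformly over kernels.
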